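# Solving the fluid relaxation exactly: finite for regular bandits, undecidable for restless bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fluid formulation of a discounted decomposable Markov decision process (MDP) is an infinite linear optimization problem, used through finite approximations with a horizon $T$. We ask whether some horizon, or any other algorithm, solves it exactly. For bandit problems, the answer depends on whether idle arms move. Fix a rational discount factor in $(0,1)$, and let an idle arm be reset to a uniformly random state with a fixed rational probability $\delta>0$. We prove that no algorithm can compare the fluid value with a given rational, find an optimal first action of the fluid problem, or decide whether some finite horizon is exact. The value can be transcendental. These results hold for two identical arms with a fixed number of states and positive rational transition probabilities, where the MDP itself is solvable in polynomial time. For regular bandits ($\delta=0$) with any number of arms, we prove that an explicit horizon, independent of the rewards and the discount factor, gives the exact fluid value.

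## 1. Introduction

Many stochastic systems consist of components that evolve independently once an action has been chosen. Their state spaces grow exponentially with the number of components, so they are usually controlled through relaxations that follow each component separately.

Bertsimas and Mišić (2016) proposed such a relaxation, in which the components must agree on the distribution of the action in every period. This *fluid formulation* is at least as tight as the Lagrangian and separable approximate linear optimization bounds. It has an optimal solution, and when its optimal solutions are achievable by policies, their first actions define an optimal policy. Because it is infinite, the authors compute with a finite version that aggregates all periods after a horizon $T$.

This leaves a basic question open. Is the infinite formulation a finite problem in disguise, and if so, how large must $T$ be? There are good reasons to expect a positive answer. The problem is linear, stationary and discounted, and every partial solution extends to a feasible one.

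We answer the question for the two bandit models studied by Bertsimas and Mišić.

1. **Restless bandits.** No algorithm can compare the fluid value with a rational, find an optimal first action of the fluid problem, or recognize when a finite horizon is exact (Theorem 2). This holds at every fixed rational discount factor, for two identical arms of fixed size. Idle arms may move arbitrarily rarely. Alternatively, all transition probabilities may be arbitrarily close to uniform, so rapid mixing does not restore decidability.

2. **Achievability.** For two-armed restless bandits with general transition matrices, it is undecidable whether the fluid formulation has an achievable optimal solution (Corollary 1).

3. **Regular bandits.** If idle arms are frozen, an explicit horizon is exact for all rewards and discount factors (Theorem 3). For $M$ irreducible arms with expected hitting times at most $D$, every horizon $T\ge MD+1$ suffices.

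The negative results concern exact solution. The fluid value can still be approximated to any accuracy, and the instances we construct rely on exact ties.

Section 2 discusses earlier work and Section 3 gives the model. Sections 4 and 5 treat restless and regular bandits, and Section 6 concludes. All proofs are in the electronic companion that follows the references.

## 2. Literature review

**Relaxations of MDPs.** The fluid formulation refines bounds of Whittle (1988), Bertsimas and Niño-Mora (2000, first-order relaxation) and Adelman and Mersereau (2008). Time-indexed relaxations also describe bandits with many arms and proportionally many plays (Brown and Smith 2020, Ghosh et al. 2023). The classical hardness results concern the control problem: restless bandits with many arms are PSPACE-hard (Papadimitriou and Tsitsiklis 1999), and partially observed MDPs are undecidable (Madani et al. 2003). In our instances the control problem is easy and its convex relaxation is undecidable.

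**Infinite linear optimization.** Grinold (1977) and Romeijn et al. (1992) study finite approximation and duality, and Bean and Smith (1984) study planning horizons. Boldrin and Montrucchio (1986) showed that heavy discounting can make complicated dynamics optimal in a concave problem. Nishimura and Yano (1996) obtained chaotic solutions in a linear one. We use this idea, together with the solution of complementarity problems by a single linear problem (Mangasarian 1976). Simulating machines by piecewise linear maps is standard (Koiran et al. 1994, Siegelmann and Sontag 1995). Our additional steps are to cancel the unknown cost of the simulation, to compress it into one constraint per period, and to realize that constraint in a bandit.

**Verification.** Deciding whether the distribution of a Markov chain stays in a half-space is at least as hard as the Positivity problem for linear recurrences (Akshay et al. 2015). Akshay et al. (2023) study the controlled version. Termination of linear constraint loops from all initial states was recently shown to be decidable over the reals and undecidable over the integers (arXiv:2612.11770, arXiv:2612.20477). These are feasibility questions, whereas the fluid formulation has real variables and is always feasible.

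**Regular bandits.** We use the index of Gittins (1979) and the retirement problem of Whittle (1980). Our proof produces nonincreasing prices, which recall the prevailing charges of Weber (1992). Theorem 3 is similar in spirit to the turnpike result of Weiss (1992) for parallel machines.

## 3. Model

### 3.1. Problem definition

A decomposable MDP has $M$ components with finite state spaces $\mathcal S^m$ and a finite action set. Under action $a$, component $m$ in state $k$ earns $g^m_{ka}$ and moves to $j$ with probability $p^m_{kja}$, independently of the others. The initial state is $(s^1,\dots,s^M)$, the discount factor is $\beta\in(0,1)$, and $J^*$ is the optimal expected discounted reward.

### 3.2. Fluid formulations

The fluid formulation has nonnegative variables $x^m_{ka}(t)$ and $A_a(t)$:

$$
\begin{aligned}
\text{maximize}\quad&\sum_{t\ge1}\beta^{t-1}\sum_{m,k,a}g^m_{ka}x^m_{ka}(t)\\
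\text{subject to}\quad&\sum_a x^m_{ja}(t)=\sum_{k,a}p^m_{kja}x^m_{ka}(t-1)\qquad(t\ge2),\\
&\sum_k x^m_{ka}(t)=A_a(t),\qquad \sum_a x^m_{ka}(1)=\mathbb I\{k=s^m\}.
\end{aligned}\tag{1}
$$

Its value is $Z^*$. The *finite formulation* keeps the periods $t\le T+1$ and adds $\beta\sum_{k,a}p^m_{kja}x^m_{ka}(T+1)$ to the right side of the first constraint at $t=T+1$. Its value is $Z_T^*$. Bertsimas and Mišić show that $J^*\le Z^*$. Aggregating the tail of a solution of (1) gives $Z^*\le Z^*_T$.

A solution is *achievable* if its variables are the state-action probabilities of some policy. By their Propositions 2 and 3 and the proofs of those results, an achievable optimal solution exists exactly when $Z^*=J^*$.

### 3.3. Bandit problems

In a *restless bandit*, action $m$ plays arm $m$. The played arm earns $r_k$ in state $k$ and moves according to a matrix $P^1$. Every other arm earns nothing and moves according to $P^0$. The bandit is *regular* if $P^0=I$.

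We index these data by the disjoint union of the state spaces. Masses are row vectors, $P_k$ is row $k$ of $P$, and $x[S]=\sum_{k\in S}x_k$. Let $x_k(t)$ be the mass in state $k$ and $u_k(t)$ the part that is played. Problem (1) becomes

$$
\begin{aligned}
\text{maximize}\quad&\sum_{t\ge1}\beta^{t-1}\,r\cdot u(t)\\
\text{subject to}\quad&x(t+1)=u(t)P^1+(x(t)-u(t))P^0,\\
&0\le u(t)\le x(t),\qquad \sum_k u_k(t)=1.
\end{aligned}\tag{2}
$$

To recover a solution of (1), set $A_m(t)=u(t)[\mathcal S^m]$ and divide the idle mass of arm $m$ among the actions $a\ne m$ in proportion to $A_a(t)$. For identical arms we may identify the state spaces and add the masses. A merged solution is split by playing the fraction $u_k/x_k$ in each arm.

A solution of the finite formulation satisfies the constraints of (2) for $t\le T$. Its tail earns $\beta^T r\cdot U$, where the played and idle tail masses $U,Y\ge0$ satisfy

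$$U+Y=x(T+1)+\beta(UP^1+YP^0),\qquad \sum_kU_k=\frac1{1-\beta}.\tag{3}$$

For rewards in $[0,1]$, it follows that $0\le Z_T^*-Z^*\le\beta^T/(1-\beta)$.

## 4. Restless bandits

### 4.1. From machines to linear optimization

A *counter machine* has finitely many nonnegative integer counters and finitely many instructions. An instruction either increments a counter and jumps, or tests a counter. A test makes one jump if the counter is zero, and otherwise decrements it and makes another. The input is the initial value of the first counter, and the others start at zero. These machines can simulate Turing machines (Minsky 1967).

Our machines run forever, and each jump carries an output in $\{-1,0,1\}$. We write $e_0,e_1,\dots$ for the outputs and $e(\rho)=\sum_{\tau\ge0}e_\tau\rho^\tau$. In Propositions 1–3 the machine is fixed and its input varies.

**Proposition 1.** *There is an integer $n$ such that, from the input, one can compute $W\in\mathbb Q^{n\times n}$, $b\in\mathbb Q^n$ and $\chi\in\{-1,0,1\}^n$ with the following property. The sequence*
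$$z(-1)=0,\qquad z(t)=(Wz(t-1)+b)^+$$
*stays in $[0,1]^n$, and $\chi\cdot z(t)=e_{\lfloor t/2\rfloor}$ for $t\ge0$.*

Under heavy discounting, this sequence solves a linear minimization problem. Its cost depends on the entire computation. We cancel that cost by running a dual problem alongside the primal, so that only the outputs remain.

**Proposition 2.** *Let $d=2n$. From the input one can compute a rational $\gamma_0\in(0,1)$ such that the following holds. Given a rational $\gamma\in(0,\gamma_0]$, one can compute $F,D\in\mathbb Q^{d\times d}$ and $f,c\in\mathbb Q^d$ for which there exist sequences $v(t)\in[0,4]^d$ and $\pi(t)\in[0,4/\gamma]^d$, with $v(-1)=0$, satisfying*
$$Fv(t)+Dv(t-1)\ge f,\qquad F^\top\pi(t)+\gamma D^\top\pi(t+1)\le c\qquad(t\ge0),\tag{4}$$
$$\sum_{t\ge0}\gamma^tc\cdot v(t)=\sum_{t\ge0}\gamma^tf\cdot\pi(t)=-(1+\gamma)e(\gamma^2).\tag{5}$$

### 4.2. One constraint per period

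Problem (2) has a single coupling constraint in each period, and a rapidly mixing arm cannot hold a clock that says which row of (4) to enforce. The next step removes both obstacles.

A *covering system* has activities $j=0,\dots,d$, costs $\kappa_j$, and coefficients $h_j(s)$ that vanish unless $1\le s\le L$. One unit of activity $j$ supplies one unit of a good now and adds $h_j(s)$ to the demand $s$ periods later. This resembles the investment model of Cantor and Lippman (1983).

A *plan* consists of levels $\mu_j(\tau)\ge0$, $\tau\ge0$, whose surpluses

$$S(\tau)=\sum_j\mu_j(\tau)-\mathbb I\{\tau=0\}-\sum_j\sum_{s=1}^{\tau}h_j(s)\mu_j(\tau-s)\tag{6}$$

are nonnegative. Its cost is $\sum_{\tau,j}\beta^\tau\kappa_j\mu_j(\tau)$. A *price sequence* is a finitely supported sequence $y(\tau)\in[0,1]$ with

$$y(\tau)\le\kappa_j+\sum_{s\ge1}\beta^sh_j(s)y(\tau+s)\qquad\text{for all }j,\tau.\tag{7}$$

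**Proposition 3.** *Let $L=2d+1$. From the input and rationals $\beta\in(0,1)$ and $\bar h>0$, one can compute a rational covering system with $\kappa_j\in[3/8,5/8]$ and $|h_j(s)|\le\bar h$, and rationals $\gamma\in(0,1/8]$ and $\eta>0$, such that*
$$C=\frac1{2(1-\gamma)}-\eta(1+\gamma)e(\gamma^2)$$
*has the following properties.*

*(a) Some plan has cost $C$, and all its levels and surpluses are at most 1.*

*(b) There are price sequences whose values $y(0)$ converge to $C$.*

The demand itself serves as the clock. Meeting it creates a smaller demand $d+1$ periods later, and the periods in between test the rows of (4).

### 4.3. Undecidability

Fix rationals $\beta\in(0,1)$, $\delta\in(0,1]$ and $\varepsilon\in(0,1/2]$. Let $\mathcal B_N$ be the class of bandits with two identical $N$-state arms, possibly started in different states, with rational data and rewards in $[0,1]$, such that:

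- an idle arm is reset to a uniformly random state with probability $\delta$, and otherwise stays where it is;
- every entry of $P^1$ is at least $(1-\varepsilon)\delta/N$;
- if $\delta=1$, every entry of $P^1$ is also at most $(1+\varepsilon)/N$.

Each such MDP has $N^2$ states, so $J^*$ and an optimal policy are computable in polynomial time.

**Theorem 1.** *For every counter machine there is an $N$, independent of $\beta,\delta,\varepsilon$, such that from the input one can compute a bandit in $\mathcal B_N$ and rationals $Z_0$, $\Lambda>0$ and $\rho\in(0,1)$ with the following properties.*

*(a) For every $\alpha\in[0,1]$, the best objective value in (1) subject to $A_1(1)=\alpha$ is $Z_0+\alpha\Lambda e(\rho)$.*

*(b) If $e(\rho)<0$, then $Z_T^*=Z^*=Z_0$ for all sufficiently large $T$.*

Our main negative result follows by choosing the machine.

**Theorem 2.** *There is an $N$ such that, for every fixed $\beta,\delta,\varepsilon$ as above, the following hold on $\mathcal B_N$.*

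*(a) It is undecidable whether $Z^*$ is at most a given rational.*

*(b) No algorithm always returns an action $a$ such that $A_a(1)>0$ in some optimal solution of (1).*

*(c) For some instances, $Z^*$ is transcendental.*

*(d) It is undecidable whether $Z_T^*=Z^*$ for some $T$. Moreover, no total computable function of the instance gives an exact horizon whenever one exists.*

**Corollary 1.** *For every fixed rational $\beta\in(0,1)$, it is undecidable whether a two-armed restless bandit with rational data and general transition matrices has an achievable optimal fluid solution.*

## 5. Regular bandits

Now let $P^0=I$, with any number of arms. For a charge $\lambda$, let $V$ solve

$$V_k=\max\{0,\ r_k-\lambda+\beta P^1_kV\}.\tag{8}$$

The second term is continuous and strictly decreasing in $\lambda$, and its root is the Gittins index $G_k$. Hence $V$ is positive exactly on $H=\{k:G_k>\lambda\}$, and the second term attains the maximum exactly on $H'=\{k:G_k\ge\lambda\}$.

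The *clearing problem* follows the mass that starts in $H$ until it first leaves. Let $P_H$ and $\xi(1)$ be the restrictions of $P^1$ and $x(1)$ to $H$. The problem is

$$
\begin{aligned}
\text{minimize}\quad&\sum_{t=1}^T\beta^{t-1}(1-\beta)\,V\cdot(\xi(t)-v(t))\\
\text{subject to}\quad&\xi(t+1)=\xi(t)-v(t)+v(t)P_H,\\
&0\le v(t)\le\xi(t),\qquad v(t)[H]\le1.
\end{aligned}\tag{9}
$$

Playing a state can raise its waiting cost, so it is not obvious that capacity should always be used.

**Proposition 4.** *Problem (9) has an optimal solution for which, for some $\tau\in\{1,\dots,T+1\}$, we have $v(t)[H]=1$ when $t<\tau$ and $v(t)=\xi(t)$ when $\tau\le t\le T$.*

For a set $S$ of states, let $\Theta_S$ be the number of steps until the chain $P^1$ is outside $S$. Define

$$\phi_k(S)=\mathbb P_k(\Theta_S=\infty),\qquad w_k(S)=\mathbb E_k[\Theta_S;\ \Theta_S<\infty].$$

The second quantity is finite because the chain is finite. Let

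$$T^*=1+\max_{S:\ x(1)\cdot\phi(S)<1}\left\lfloor\frac{x(1)\cdot w(S)}{1-x(1)\cdot\phi(S)}\right\rfloor .$$

This horizon depends only on $P^1$ and the initial state.

**Theorem 3.** *For a regular bandit with any rewards and any $\beta\in(0,1)$, we have $Z_T^*=Z^*$ for all $T\ge T^*$. For rational data, $Z^*$ is rational and an optimal solution of (1) is computable. If each arm is irreducible with all expected hitting times at most $D$, then $T^*\le MD+1$.*

## 6. Conclusion

When idle arms are frozen, the infinite fluid formulation reduces to a finite problem with an explicit horizon. Any positive rational reset probability destroys this property and makes exact solution impossible in general, even for two arms.

Our restless instances are degenerate: the mass of the attractive states would exactly fill the budget if it were not perturbed. We do not know whether undecidability persists under a natural nondegeneracy condition. We also do not know whether the fluid value of a regular bandit is computable in polynomial time, since $T^*$ can be exponential in the input length.

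---

# Electronic companion

## EC.1. Proofs

### EC.1.1. Proof of Proposition 1

We encode each step of the machine in two layers of coordinates, and then add a coordinate that starts the simulation.

The first layer $I_\tau$ describes the configuration before step $\tau$. It contains the indicator $o_q$ that $q$ is the current instruction, and the number $\omega_j=2^{-c_j}$ for each counter value $c_j$. For each instruction $q$ that tests a counter $j$, it also contains

$$o'_q=(o_q+2\omega_j-2)^+.$$

This equals 1 if $q$ is current and the counter is zero, and equals 0 otherwise.

The indicator $f_a$ of a jump $a$ out of $q$ is therefore $o_q$ for an increment, $o'_q$ for a zero counter, and $o_q-o'_q$ for a decrement. The second layer $I'_\tau$ contains the $f_a$ and

$$g_{aj}=(\theta_{aj}\omega_j+2f_a-2)^+,$$

where $\theta_{aj}$ is $1/2$, $2$ or $1$ according as $a$ increments, decrements or preserves counter $j$. If $f_a=0$, then $g_{aj}=0$. If $f_a=1$, then $g_{aj}$ is the next value of $\omega_j$.

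In $I_{\tau+1}$ we have $o_q=\sum_{a\text{ enters }q}f_a$ and $\omega_j=\sum_ag_{aj}$. Thus $I'_\tau$ is the positive part of an affine function of $I_\tau$, and $I_{\tau+1}$ is the positive part of an affine function of $I'_\tau$. Updating both layers at once gives a map $z\mapsto(W_0z+b_0)^+$. Its $t$th iterate from $z^0=(I_0,I'_0)$ is $(I_{\lceil t/2\rceil},I'_{\lfloor t/2\rfloor})$.

Finally, add a coordinate $s$ and use the map

$$(z,s)\mapsto\big((W_0z+sb_0+(1-s)z^0)^+,\ 1\big).$$

It sends the origin to $(z^0,1)$ and then agrees with the previous map. Let $\chi$ equal the output of jump $a$ at coordinate $f_a$, and zero elsewhere. Only $z^0$ depends on the input. $\square$

### EC.1.2. Proof of Proposition 2

We first construct multipliers for the sequence $z$ under an arbitrary cost vector, and then combine two cost vectors.

Choose $\gamma_0$ so that $\gamma_0\|W^\top p\|_\infty\le\|p\|_\infty/4$ for all $p$. For $a\in[1,3]^n$, consider the equations

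$$p_i(t)=\mathbb I\{z_i(t)>0\}\,\big(a+\gamma W^\top p(t+1)\big)_i\qquad(t\ge0).$$

On sequences in $[0,4]^n$, the expression in parentheses lies in $[0,4]^n$, and the right side is a contraction in the supremum norm. So there is a solution $p^a$, and

$$0\le p^a(t)\le a+\gamma W^\top p^a(t+1).\tag{EC.1}$$

If $z_i(t)>0$, the second inequality is tight in coordinate $i$ and $z_i(t)=(Wz(t-1)+b)_i$. If $z_i(t)=0$, then $p^a_i(t)=0$. Hence

$$a\cdot z(t)+\gamma\,p^a(t+1)\cdot Wz(t)=p^a(t)\cdot z(t)=p^a(t)\cdot Wz(t-1)+b\cdot p^a(t).$$

Multiply by $\gamma^t$ and sum. The terms containing $W$ cancel because $z(-1)=0$, which gives

$$\sum_t\gamma^ta\cdot z(t)=\sum_t\gamma^tb\cdot p^a(t).\tag{EC.2}$$

Now let $a=(2,\dots,2)$ and $a'=a-\chi$. Define

$$F=\begin{pmatrix}I&0\\0&\gamma W^\top\end{pmatrix},\quad D=\begin{pmatrix}-W&0\\0&-I\end{pmatrix},\quad f=\begin{pmatrix}b\\-a\end{pmatrix},\quad c=\begin{pmatrix}a'\\-b\end{pmatrix},$$

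$$v(t)=\big(z(t),\,p^a(t)\big),\qquad \pi(t)=\big(p^{a'}(t),\,z(t-1)/\gamma\big).$$

The first inequality in (4) has two blocks. One is $z(t)\ge Wz(t-1)+b$. The other is (EC.1) for $a$ when $t\ge1$, and is $a+\gamma W^\top p^a(0)\ge0$ when $t=0$. The second inequality in (4) consists of (EC.1) for $a'$ and, again, $z(t)\ge Wz(t-1)+b$. All of these hold.

By (EC.2), both sums in (5) equal

$$\sum_t\gamma^t(a'-a)\cdot z(t)=-\sum_t\gamma^te_{\lfloor t/2\rfloor}=-(1+\gamma)e(\gamma^2).\qquad\square$$

### EC.1.3. Proof of Proposition 3

The activities will be the vertices of a simplex that contains $[0,4]^d$. Let $q_0=0$, and let $q_j$ be $4d$ times the $j$th unit vector. We may assume that $\bar h\le1/(8L)$.

Set $w=d+1$, $\theta=\min\{\bar h,\gamma_0\}$ and $\gamma=\beta^w\theta$, and apply Proposition 2. For $i=1,\dots,d$, define

$$h_j(i)=\xi(f-Fq_j)_i,\qquad h_j(w)=\theta,\qquad h_j(w+i)=-\xi\theta(Dq_j)_i,$$

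where the rational $\xi>0$ is small enough that all $|h_j(s)|\le\bar h$. Let $\kappa_j=\frac12+\eta\,c\cdot q_j$, where the rational $\eta>0$ satisfies

$$\eta\max_j|c\cdot q_j|\le\frac18,\qquad\frac{4\eta\|f\|_1}\gamma\le\frac18,\qquad\frac{4\eta}{\gamma\xi\beta^d}\le\frac14.\tag{EC.3}$$

#### EC.1.3.1. Proof of Part (a)

Write $v(\ell)=\sum_j\omega_j(\ell)q_j$ as a convex combination. Set $\mu_j(\ell w)=\theta^\ell\omega_j(\ell)$, and set all other levels to zero.

At time $\ell w$, supply and demand both equal $\theta^\ell$. At time $\ell w+i$, the surplus is

$$\xi\theta^\ell\big(Fv(\ell)+Dv(\ell-1)-f\big)_i.$$

This is nonnegative by (4) and is at most $2\bar h\le1$. The cost is $\sum_\ell\gamma^\ell(\frac12+\eta\,c\cdot v(\ell))$, which equals $C$ by (5). $\square$

#### EC.1.3.2. Proof of Part (b)

Fix $B\ge1$. For $i=1,\dots,d$, set

$$y(\ell w+i)=\frac{\eta\pi_i(\ell)}{\xi\beta^i}\quad(\ell\le B),\qquad y(\ell w)=\sum_{\ell'=\ell}^{B-1}\gamma^{\ell'-\ell}\Big(\frac12+\eta f\cdot\pi(\ell')\Big)\quad(\ell<B).$$

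Let $y$ vanish elsewhere. By (EC.3), prices of the first kind lie in $[0,1/4]$ and those of the second kind lie in $[0,1]$.

The right side of (7) is always at least $3/8-L\bar h\ge1/4$. So only the times $\ell w$ with $\ell<B$ need checking. At such a time, the right side equals

$$\frac12+\eta f\cdot\pi(\ell)+\gamma\,y((\ell+1)w)+\eta\,q_j\cdot\big(c-F^\top\pi(\ell)-\gamma D^\top\pi(\ell+1)\big).$$

The first three terms sum to $y(\ell w)$, and the last is nonnegative by (4). Thus $y$ is a price sequence. By (5), $y(0)\to C$ as $B\to\infty$. $\square$

### EC.1.4. Proof of Theorem 1

We build an arm for which the constraint $\sum_ku_k(t)=1$ becomes the covering constraint (6). We allow rewards in an interval $[-K,K]$. Since one unit of mass is played in each period, replacing $r_k$ by $(r_k+K)/(2K)$ at the end changes all objective values by the same increasing affine map.

**Step 1: The arm.** Let $N=8d+6$ and $\zeta=\varepsilon\delta/N$. Apply Proposition 3 with $\bar h=\zeta^{L+1}/2$, and set

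$$K=1+\frac1{1-\beta},\qquad R=\frac{\beta\zeta^2}{2(1-\gamma)}\le1.$$

There are $4d+3$ high states and $4d+3$ low states.

| Class | States | Reward |
|---|---|---|
| High | register states $(i,+)$ and $(i,-)$, $1\le i\le L$ | $K$ |
| High | one state $\mathrm{hi}$ | $0$ |
| Low | activity states $j=0,\dots,d$ | $-\kappa_j$ |
| Low | the initial state $s^1$ of arm 1 | $-K+R$ |
| Low | the initial state $s^2$ of arm 2 | $-K$ |
| Low | $3d$ further states, one of them called $\mathrm{lo}$ | $-K$ |

Write $\mathbf 1_k$ for a unit vector and $\nu$ for the uniform distribution. For $1\le i\le L$, define the vectors and linear functionals

$$\psi_0=\mathbf 1_{\rm lo}-\mathbf 1_{\rm hi},\qquad \psi_i=\tfrac12(\mathbf 1_{(i,+)}-\mathbf 1_{(i,-)}),$$

$$\sigma_0(x)=\tfrac12(x[\mathrm{Low}]-x[\mathrm{High}]),\qquad\sigma_i(x)=x_{(i,+)}-x_{(i,-)}.$$

Put $\sigma_i=0$ for $i>L$. Then $\sigma_i(\psi_{i'})=\mathbb I\{i=i'\}$ and $\sigma_i(\nu)=0$.

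The idle rows are $P^0_k=(1-\delta)\mathbf 1_k+\delta\nu$. We set $P^1_k=P^0_k$, except that

$$
\begin{aligned}
P^1_{(i,\pm)}&=\tfrac{1-\delta}2(\mathbf 1_{(i,+)}+\mathbf 1_{(i,-)})+\delta\nu\pm\zeta\psi_{i-1},\\
P^1_j&=P^0_j+\sum_{i=0}^L\zeta^{-i}\big(h_j(i+1)-(1-\delta)h_j(i)\big)\psi_i,\\
P^1_{s^2}&=(1-\delta)\mathbf 1_{\rm hi}+\delta\nu,\\
P^1_{s^1}&=P^1_{s^2}+\zeta^2\psi_0-(1-\delta)\zeta\psi_1.
\end{aligned}
$$

The $\psi_i$ have zero sums and disjoint supports, and all their coefficients are at most $\zeta$ in absolute value. So every row is a probability vector with entries at least $\delta/N-\zeta$. When $\delta=1$, the entries are also at most $1/N+\zeta$. These are the bounds required for $\mathcal B_N$. Since the total mass is 2, they also give

$$x_k(t)\ge2(\delta/N-\zeta)\ge\zeta^2\qquad(t\ge2).\tag{EC.4}$$

**Step 2: The coupling constraint.** The *reference action* is to play in high states and to idle in low states. Let $Q$ be its transition matrix, and let $\Delta_k$ be the row of the opposite action at $k$ minus $Q_k$. The definitions give

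$$\sigma_0(xQ)=(1-\delta)\sigma_0(x)+\zeta\sigma_1(x),\qquad\sigma_i(xQ)=\zeta\sigma_{i+1}(x)\quad(i\ge1).$$

Consequently, for every vector $x$ and every $s\ge1$,

$$\sigma_0(xQ^s)=(1-\delta)\sigma_0(xQ^{s-1})+\zeta^s\sigma_s(x).\tag{EC.5}$$

For an activity state $j$, we have $\sigma_0(\Delta_j)=h_j(1)$. Induction using (EC.5) then shows that $\sigma_0(\Delta_jQ^{s-1})=h_j(s)$ for all $s\ge1$.

For every other state $k$, define $h_k(s)=\sigma_0(\Delta_kQ^{s-1})$. Then $h_{\rm hi}=0$. Also $|h_k(s)|\le1$, because $\Delta_kQ^{s-1}$ is a difference of two probability vectors.

Suppose that $A_1(1)=\alpha$. Then

$$x(2)=(1-\delta)\big(\mathbf 1_{\rm hi}+(1-\alpha)\mathbf 1_{s^1}+\alpha\mathbf 1_{s^2}\big)+2\delta\nu+\alpha\big(\zeta^2\psi_0-(1-\delta)\zeta\psi_1\big).$$

By (EC.5), $\sigma_0(x(2)Q^\tau)=\alpha\zeta^2\,\mathbb I\{\tau=0\}$.

Let $\mu_k(\tau)\ge0$ be the mass at $k$ that takes the opposite action in period $\tau+2$. The dynamics are

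$$x(\tau+3)=x(\tau+2)Q+\sum_k\mu_k(\tau)\Delta_k.$$

Since $x[\mathrm{High}]=1-\sigma_0(x)$, exactly one unit is played in period $\tau+2$ if and only if

$$\mu(\tau)[\mathrm{Low}]-\mu(\tau)[\mathrm{High}]=\alpha\zeta^2\,\mathbb I\{\tau=0\}+\sum_k\sum_{s=1}^\tau h_k(s)\mu_k(\tau-s).\tag{EC.6}$$

**Step 3: The objective.** Let $\mathrm{Reg}$ be the set of register states. Period 1 earns $-K+\alpha R$. Period $\tau+2$ earns $Kx(\tau+2)[\mathrm{Reg}]-\sum_k|r_k|\mu_k(\tau)$.

Under either action, the row of state $k$ gives $\mathrm{Reg}$ the mass

$$(1-\delta)\mathbb I\{k\in\mathrm{Reg}\}+\delta\nu[\mathrm{Reg}].\tag{EC.7}$$

So $x(t)[\mathrm{Reg}]$ does not depend on the decisions. It is a constant plus a geometric sequence, and therefore

$$Z_0=-K+K\sum_{t\ge2}\beta^{t-1}x(t)[\mathrm{Reg}]$$

is a computable rational. The objective of (2) equals

$$Z_0+\alpha R-\beta\sum_{\tau\ge0}\beta^\tau\sum_k|r_k|\mu_k(\tau).\tag{EC.8}$$

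In the finite formulation, $r\cdot U\le K(U+Y)[\mathrm{Reg}]$, because only register states have positive rewards. Summing (3) over $\mathrm{Reg}$ and using (EC.7) shows that $(U+Y)[\mathrm{Reg}]$ is the discounted sum of the register masses from period $T+1$ on. Hence the finite objective is at most (EC.8) with the sum restricted to $\tau\le T-2$.

**Step 4: The upper bound.** Let $y$ be a price sequence that vanishes after time $\bar\tau$. Multiply (EC.6) by $\beta^\tau y(\tau)$ and sum to obtain

$$\alpha\zeta^2y(0)=\sum_{\tau\le\bar\tau}\beta^\tau\sum_k\mu_k(\tau)\Big[\pm y(\tau)-\sum_{s\ge1}\beta^sh_k(s)y(\tau+s)\Big],$$

with the plus sign for low states and the minus sign for high states.

Each bracket is at most $|r_k|$. For activity states this is (7). For $\mathrm{hi}$, the bracket is $-y(\tau)\le0$. For all other states, it is at most $1/(1-\beta)=K-1\le|r_k|$.

Therefore the objective is at most

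$$Z_0+\alpha\big(R-\beta\zeta^2y(0)\big),\tag{EC.9}$$

both in (2) and in every finite formulation with $T\ge\bar\tau+2$. Put $\rho=\gamma^2$ and $\Lambda=\beta\zeta^2\eta(1+\gamma)$, so that $R-\beta\zeta^2C=\Lambda e(\rho)$. Letting $y(0)\to C$ gives the upper bound in part (a).

**Step 5: Attainment.** Let $\mu^*$ be the plan of Proposition 3(a), with surpluses $S^*$. Set $\mu_j(\tau)=\alpha\zeta^2\mu_j^*(\tau)$ at activity states, $\mu_{\rm hi}(\tau)=\alpha\zeta^2S^*(\tau)$, and $\mu_k(\tau)=0$ elsewhere.

These masses are available by (EC.4), and they satisfy (EC.6) by (6). By (EC.8), their objective value is $Z_0+\alpha(R-\beta\zeta^2C)$. This proves part (a).

If $e(\rho)<0$, some price sequence has $R-\beta\zeta^2y(0)<0$. Then (EC.9) gives $Z_T^*\le Z_0=Z^*$ for all large $T$, which proves part (b). $\square$

### EC.1.5. Proof of Theorem 2

There are disjoint recursively enumerable sets $X_+,X_-\subset\mathbb N$ such that no computable set contains $X_+$ and is disjoint from $X_-$ (Kleene 1952). We show that each of the algorithms in question would produce such a set.

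Consider a counter machine that searches both enumerations for its input, with output 0 while it searches.

- If it finds the input in $X_-$, it outputs $-1$ once and then 0 forever.
- If it finds the input in $X_+$, it sets a counter to 2 and squares it repeatedly. It outputs 1 after each squaring, and 0 at all other steps.

Apply Theorem 1 to this machine.

For an input in $X_-$, we have $e(\rho)<0$. Hence $Z^*=Z_0$, every optimal solution has $A_2(1)=1$, and some finite horizon is exact. For an input in $X_+$, we have $e(\rho)>0$. Hence $Z^*=Z_0+\Lambda e(\rho)>Z_0$, and every optimal solution has $A_1(1)=1$. Parts (a) and (b) follow.

For part (c), take an input in $X_+$. Squaring $m$ by repeated addition takes $\Theta(m^2)$ steps, so the times $\tau_i$ of the nonzero outputs satisfy $\tau_{i+1}/\tau_i\to\infty$. Let $q$ be the denominator of $\rho$. The $i$th partial sum of $e(\rho)=\sum_i\rho^{\tau_i}$ can be written with denominator $q^{\tau_i}$. The remainder lies in $(0,\rho^{\tau_{i+1}}/(1-\rho)]$, and for each fixed $k$ it is below $q^{-k\tau_i}$ once $i$ is large. So $e(\rho)$ is a Liouville number, and $Z^*$ is transcendental.

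Every $Z_T^*$ is rational, so no horizon is exact for inputs in $X_+$. This proves the first claim of part (d). Finally, suppose that a total computable function gave an exact horizon $T$ whenever one exists. The computable test $Z_T^*=Z_0$ would succeed on $X_-$. It would fail on $X_+$, where $Z_T^*\ge Z^*>Z_0$. This is again a contradiction. $\square$

### EC.1.6. Proof of Corollary 1

We add an outside option to the instances of Section EC.1.5, whose rewards lie in $[0,1]$. We first bound the gain from violating the coupling constraint.

Let $K'=2/(1-\beta)$. Consider a trajectory $(x,u)$ that starts from $\alpha$ times the initial masses, obeys the dynamics of (2), and plays total mass $\alpha+\Delta(t)$ in period $t$. We claim that its reward is at most

$$\alpha Z^*+K'\sum_t\beta^{t-1}|\Delta(t)|.\tag{EC.10}$$

To see this, build a trajectory $(x',u')$ from the same initial masses, one period at a time. On the common mass $\min(x_k,x'_k)$, play the fraction $u_k/x_k$. Play enough of the remaining mass of $x'$ to reach the total $\alpha+\Delta(t)$. Then switch the action of a mass $|\Delta(t)|$ to make the total $\alpha$.

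The $\ell_1$ distance between $(u,x-u)$ and $(u',x'-u')$ is at most $\|x-x'\|_1+2|\Delta(t)|$, and transitions do not increase it. So in period $t$ it is at most $2\sum_{s\le t}|\Delta(s)|$. The new trajectory earns at most $\alpha Z^*$, and (EC.10) follows by summing.

Now give each arm a new initial state. Playing arm 1 first earns $\beta(K'/(1-\beta)-Z_0)$ and moves the arms to $(s^1,s^2)$. Playing arm 2 first earns nothing and moves the arms to absorbing states, with reward $K'$ for arm 1 and $-K'$ for arm 2. Adding a constant to all rewards would make them nonnegative without affecting the argument.

If $A_1(1)=\alpha$, each absorbing state has mass $1-\alpha$. When the original states receive $\alpha+\Delta$ units of play, the absorbing states earn at most $K'(1-\alpha)-K'|\Delta|$. By (EC.10) and $Z^*\ge Z_0$, the new fluid value is

$$\frac{\beta K'}{1-\beta}+\beta(Z^*-Z_0),$$

and it is attained at $\alpha=1$.

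For inputs in $X_-$, this value is earned by the policy that plays arm 2 once and then arm 1 forever. For inputs in $X_+$, it is irrational, whereas the optimal value of a finite MDP with rational data is rational. Deciding whether the fluid and MDP values agree would therefore separate $X_+$ from $X_-$. $\square$

### EC.1.7. Proof of Proposition 4

We show that the prices of capacity are nonincreasing when the capacity grows slightly over time, and then pass to the limit.

Replace the capacity 1 in (9) by $1+\epsilon t$, with $\epsilon>0$. Take an optimal solution $(\xi,v)$ and optimal multipliers $\beta^{t-1}p_t\ge0$ for the capacity constraints. Set $p_t=0$ for $t>T$.

After these constraints are dualized, the problem is that of a single particle in $H$. It pays $(1-\beta)V_k$ to wait in state $k$, pays $p_t$ to be played, and pays nothing once it has left $H$. We may extend its horizon to infinity, since its optimal cost after period $T$ is zero. By linear optimization duality, $(\xi,v)$ puts mass only on actions that are optimal for the particle, and capacity is fully used whenever $p_t>0$.

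On $H$ we have $V_k=r_k-\lambda+\beta P^1_kV$, and $V=0$ elsewhere. By telescoping, the cost of any policy from state $k$ is $V_k$ minus its expected discounted reward, where a play earns $r_k-\lambda-p_t$ and waiting earns nothing. We use this equivalent form.

Let $\Delta_t=p_t-p_{t-1}$ for $t\ge2$. Suppose that some $\Delta_t$ is positive, and let $\sigma$ maximize it.

**Claim.** There is no state $k$ in which waiting is optimal at time $\sigma-1$ and playing is optimal at time $\sigma$.

Suppose that there is one, and follow an optimal policy that makes these two choices. Let $k_0,k_1,\dots$ be the states in its run of consecutive plays from time $\sigma$. Let $\ell\in\{1,2,\dots,\infty\}$ be the length of this run, which ends at the first wait or at the exit from $H$. Define

$$\Phi(s)=\mathbb E\sum_{i<\ell}\beta^i(r_{k_i}-\lambda-p_{s+i}).$$

The particle is frozen while it waits, and it is not played at times $\sigma-1$ and $\sigma+\ell$. So the run can be moved one period earlier or one period later, with the original policy resumed at time $\sigma+\ell+1$. Neither move can increase the reward. Hence

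$$\Phi(\sigma-1)\le\beta\Phi(\sigma),\qquad\beta\Phi(\sigma+1)\le\Phi(\sigma).$$

Adding these inequalities gives $\Phi(\sigma-1)-\Phi(\sigma)\le\beta(\Phi(\sigma)-\Phi(\sigma+1))$, that is,

$$\mathbb E\sum_{i<\ell}\beta^i\Delta_{\sigma+i}\le\mathbb E\sum_{i<\ell}\beta^{i+1}\Delta_{\sigma+i+1}.$$

After cancellation, $\Delta_\sigma\le\mathbb E[\beta^\ell\Delta_{\sigma+\ell};\ \ell<\infty]\le\beta\Delta_\sigma$. This contradicts $\Delta_\sigma>0$ and proves the claim.

By the claim, a state with $v_k(\sigma)>0$ has no waiting mass at time $\sigma-1$. Therefore $v_k(\sigma)\le(v(\sigma-1)P_H)_k$ for every $k$, and

$$v(\sigma)[H]\le v(\sigma-1)[H]\le1+\epsilon(\sigma-1).$$

But $p_\sigma>0$ forces $v(\sigma)[H]=1+\epsilon\sigma$. This contradiction shows that $p$ is nonincreasing.

Let $\tau\le T+1$ be the first time with $p_\tau=0$. Capacity is fully used before $\tau$. From $\tau$ on, playing is free and waiting has a positive cost, so $v(t)=\xi(t)$.

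Finally, let $\epsilon\to0$ along a sequence on which $\tau$ is constant and the solutions converge. The limit is feasible for (9) and has the stated form. It is optimal because each perturbed problem is a relaxation of (9). $\square$

### EC.1.8. Proof of Theorem 3

We bound $Z_T^*$ from above using the clearing problem, and then construct a solution of (2) that attains the bound.

Let $\lambda$ be the largest of the indices $G_k$ for which the corresponding set $H'$ satisfies $x(1)\cdot\phi(H')\ge1$. The smallest index qualifies, because the total mass is at least 1. The set $H$ is either empty or is the set $H'$ of the next larger index. Therefore

$$h:=x(1)\cdot\phi(H)<1.$$

Fix $T\ge T^*$, and let $C_T$ be the optimal value of (9) for this $\lambda$.

**The upper bound.** Let $a_k=V_k-(r_k-\lambda+\beta P^1_kV)$. This is nonnegative and vanishes on $H'$. In each period of (2),

$$r\cdot u(t)=\lambda+V\cdot x(t)-\beta V\cdot x(t+1)-\mathcal L(t),$$

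where the loss is

$$\mathcal L(t)=a\cdot u(t)+(1-\beta)V\cdot(x(t)-u(t)).$$

In the same way, (3) gives $r\cdot U\le\lambda/(1-\beta)+V\cdot x(T+1)$. So the objective of the finite formulation is at most

$$\frac\lambda{1-\beta}+V\cdot x(1)-\sum_{t\le T}\beta^{t-1}\mathcal L(t).$$

Given a solution of the finite formulation, define a solution of (9) recursively by $v_k(t)=\xi_k(t)u_k(t)/x_k(t)$, with $0/0=0$. Induction shows that $\xi\le x$, $v\le u$ and $\xi-v\le x-u$ on $H$. This solution is thus feasible, and its cost is at most $\sum_{t\le T}\beta^{t-1}\mathcal L(t)$. Hence

$$Z_T^*\le\frac\lambda{1-\beta}+V\cdot x(1)-C_T.\tag{EC.11}$$

**The clearing time.** Take the optimal solution and the time $\tau$ from Proposition 4. On $H$, the vectors $\phi=\phi(H)$ and $w=w(H)$ satisfy

$$\phi=P_H\phi,\qquad w=\mathbf 1-\phi+P_Hw.$$

The first identity shows that $\phi\cdot\xi(t)=h$ for all $t$. The second shows that, for $t<\tau$,

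$$w\cdot\xi(t)-w\cdot\xi(t+1)=v(t)\cdot(\mathbf 1-\phi)\ge1-h.$$

Since $w\cdot\xi(t)\ge0$, we obtain $\tau-1\le x(1)\cdot w(H)/(1-h)$. Thus $\tau\le T^*\le T$, and $\xi(\tau)[H]=v(\tau)[H]\le1$.

**Attainment.** For $t<\tau$, play $u(t)=v(t)$. No mass outside $H$ is played, so $x(t)$ agrees with $\xi(t)$ on $H$ through time $\tau$. From time $\tau$ on, play all the mass in $H$, and bring the total up to 1 with mass from $H'\setminus H$.

Two facts make this possible in every period. First, $x(t)[H]\le1$. This holds at $\tau$, and after that all mass in $H$ comes from the one unit played in the previous period. Second, only states of $H'$ are ever played, and $\phi_k(H')=P^1_k\phi(H')$ at those states. Therefore

$$x(t)[H']\ge x(t)\cdot\phi(H')=x(1)\cdot\phi(H')\ge1.$$

This solution has $a\cdot u(t)=0$ throughout, and $\mathcal L(t)=0$ for $t\ge\tau$. Its total discounted loss is $C_T$, so its objective equals the right side of (EC.11). Hence $Z^*\ge Z_T^*$, and the two values are equal.

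For rational data, the indices, $V$, $\phi$ and $w$ are computable rationals. A solution as in Proposition 4 can be found by solving one finite linear optimization problem for each candidate $\tau$. The construction above then computes an optimal solution.

Finally, suppose that the arms are irreducible and that $x(1)\cdot\phi(S)<1$. Then $S$ contains no entire arm. So $\phi(S)=0$ and $w_k(S)\le D$ for all $k$, which gives $T^*\le MD+1$. $\square$
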